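# Sketching Coverage Functions with Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Every coverage function on $n$ items has a $(1+\epsilon)$-sketch of size $\mathrm{poly}(n,1/\epsilon)$. Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan and Roughgarden proved this and asked whether such a sketch can be found with value or demand queries. For coverage functions with arbitrary non-negative weights, we show that $\mathrm{poly}(n,1/\epsilon)$ queries do not suffice, and that demand queries do not help at inverse-polynomial accuracy:

1. For $2^{-n^{1/3}}\le\epsilon\le 1/16$ and large $n$, every randomized algorithm needs $n^{\Omega(\log(1/\epsilon))}$ queries. This holds even if values are exact and a demand query may put an arbitrary price on every bundle.

2. If $q$ value and item-price demand queries achieve accuracy $\epsilon/(200n^5)$, then $O(n^2q\log n)$ value queries achieve accuracy $\epsilon$. These need only $O(\log^2(nq/\epsilon))$ bits of precision.

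We also bound the number of queries from both sides in terms of the approximate rank of the disjointness matrix under product distributions. This yields an algorithm with $2^{\tilde O(n^{1/3})}$ value queries for inverse-polynomial $\epsilon$. Finally, if the bidder reports exact values of lotteries over bundles, then $O(n^4/\epsilon^2)$ queries suffice. Whether polynomially many value or demand queries suffice for each fixed $\epsilon$ remains open.

## 1 Introduction

Let $N=[n]$ be a set of items. A *coverage function* associates each item with a subset of a weighted universe, and values a bundle by the weight of the union. After merging the points that are covered by the same items, it has the form

$$f(S)=\sum_{T\subseteq N}w_T\,\bigl(1-\chi(S,T)\bigr),\qquad w_T\ge 0,$$

where $\chi(S,T)$ is $1$ if $S\cap T=\emptyset$ and $0$ otherwise. We allow arbitrary real weights, so the universe may be exponentially large. A function $\hat f$ is an *$\alpha$-approximation* of $f$ if $f(S)/\alpha\le \hat f(S)\le f(S)$ for all $S$. It is an *$\alpha$-sketch* if it also has a description of polynomial size.

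Sketches of submodular and subadditive valuations must lose a polynomial factor [2, 3]. Coverage functions are an exception: Badanidiyuru et al. [2] showed that $O(n^2/\epsilon^2)$ suitably sampled points of the universe give a $(1+\epsilon)$-sketch. (For lower bounds on sketch size, see [5].) An auctioneer, however, cannot sample a bidder's universe. He can ask a *value query*, which returns $f(S)$, or a *demand query*, which posts item prices $p$ and returns a bundle maximizing $f(S)-\sum_{i\in S}p_i$. The authors of [2] left open whether either kind of query can produce their sketch.

There was reason to expect that demand queries can. For subadditive functions they attain the best possible ratio up to logarithmic factors, while deterministic value queries achieve almost nothing [2] (see also [6, 11]). For coverage functions, Chakrabarty and Huang [4] reconstruct $f$ with a number of value queries polynomial in $n$ and the size of the universe. With no bound on the universe, approximate inclusion–exclusion [14] gives inverse-polynomial accuracy with $2^{\tilde O(\sqrt n)}$ value queries. Superpolynomial lower bounds are known for statistical queries [10, 12], but they rely on inexact answers. They also do not apply to an oracle that optimizes over all $2^n$ bundles.

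Our first main result is a lower bound for a much stronger oracle. A *menu query* assigns a price $p(S)\in\mathbb R\cup\{\infty\}$ to every bundle, with at least one price finite. It returns a bundle maximizing $f(S)-p(S)$, together with its exact value. Value queries, demand queries, and demand queries under budget or cardinality constraints are all special cases. We prove that a $(1+\epsilon)$-approximation requires $n^{\Omega(\log(1/\epsilon))}$ menu queries, for $2^{-n^{1/3}}\le\epsilon\le1/16$ and large $n$ (Theorem 3.1). Thus the answer to the question of [2] is negative if the number of queries is to be $\mathrm{poly}(n,1/\epsilon)$, or even $c(\epsilon)\cdot\mathrm{poly}(n)$. Nisan and Segal [15] separated demand queries from general communication using a specially constructed class of valuations. Our bound gives a superpolynomial separation for the task of sketching coverage functions.

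Our second main result applies to every algorithm, whatever the true complexity turns out to be. An algorithm that uses exact value queries and item-price demand queries can be converted into one that uses only low-precision value queries (Theorem 2.1). The number of queries and the error $\epsilon$ each grow by a factor polynomial in $n$.

We then relate the number of queries to the rank needed to approximate the matrix $\chi$ under product distributions (Theorem 4.1). Approximation in $L^1$ gives a lower bound for menu queries, with a quasi-polynomial loss. Approximation in $L^2$, at a polynomially smaller error, gives an upper bound for deterministic value queries. In particular, $2^{\tilde O(n^{1/3})}$ value queries suffice for inverse-polynomial $\epsilon$. These bounds count queries and ignore running time.

Finally, we identify a natural query that does produce the sketch. A *lottery query* [8] returns the exact expected value of a bundle that contains each item independently with a specified probability. With $O(n^4/\epsilon^2)$ lottery queries one can carry out the sampling of [2] (Theorem 5.1).

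We do not determine the complexity for constant $\epsilon$. It lies between $n^{\Omega(\log(1/\epsilon))}$ and $2^{\tilde O(n^{1/3})}$.

### 1.1 Neutralizing Demand Queries: a Brief Overview

We use two tools. The first is a fixed coverage function $g$, with values in $[0,n^4]$, such that at any item prices at most $n+1$ bundles have utility within less than $1$ of the optimum. If $f$ takes values in $[0,1)$, a demand query to $g+f$ can therefore be answered with $n+1$ value queries to $f$. An accurate sketch of $g+f$ then yields a sketch of $f$.

The idea of reducing demand queries to value queries through a function with few nearly demanded bundles comes from work of Dütting et al. on contracts [9]. Here we need a coverage function whose range is only polynomially larger than the tolerance. We obtain one from the sorting operation used to triangulate hypersimplices [17].

The second tool handles exact answers and arbitrary menus. We add to the valuation a tiny random coverage function whose points are each covered by $O(\log q)$ items. This noise is a random polynomial of degree $O(\log q)$. Polynomials of this degree can interpolate any values on $q$ bundles with controlled coefficients, as in the population recovery work of Wigderson and Yehudayoff [18]. We show that the interpolating polynomial can also be made negative on *every other bundle*.

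A small shift of the noise can thus cancel small discrepancies on the $q$ bundles that the oracle returned, while making all other bundles less attractive. Every menu query then has the same answer as before. Hence an algorithm cannot detect that the valuation was lowered on a hidden bundle, unless one of its answers happens to be a bundle whose value dropped noticeably.

## 2 Simulating Demand Queries using Value Queries

Throughout, $n,q\ge2$. Algorithms may be randomized, must succeed with probability at least $2/3$, and may perform arbitrary measurable computation. An algorithm with $q$ queries stops after $q$ queries whatever answers it receives. Ties are broken by an arbitrary fixed linear order on bundles.

**Theorem 2.1.** *Let $0<\epsilon\le1$ and $\epsilon'=\epsilon/(200n^5)$. Suppose that some algorithm finds a $(1+\epsilon')$-sketch of every coverage function on $N$ with $q$ value and item-price demand queries. Then some algorithm finds a $(1+\epsilon)$-sketch of every coverage function $f$ on $N$ with $O(n^2q\log n)$ value queries. It succeeds even if its queries are answered by an arbitrary function $\tilde f$ with $|\tilde f(S)-f(S)|\le\tau f(S)$, where $\tau=\epsilon\,(nq)^{-O(\log q)}$.*

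### 2.1 A Coverage Function with Few Nearly Demanded Bundles

Let $I$ range over the intervals $\{i+1,\dots,j\}$ with $0\le i<j\le n$, and define

$$g(S)=\sum_I\bigl(2n|S\cap I|-|S\cap I|^2\bigr).$$

**Lemma 2.1.** *The function $g$ is a coverage function with values in $[0,n^4]$. For any $p\in\mathbb R^n$, let $u(S)=g(S)-\sum_{i\in S}p_i$. At most $n+1$ bundles satisfy $u(S)>\max u-1$.*

*Proof.* Let $|I|=\ell$ and $|S\cap I|=x$. The number of pairs in $I$ that meet $S$ is $x\ell-x(x+1)/2$. Hence $2nx-x^2$ is twice this number plus $(2n-2\ell+1)x$, and both terms are coverage functions. There are at most $n^2$ intervals, and each contributes at most $n^2$.

Call $S$ *nearly demanded* if $u(S)>\max u-1$. Encode $S$ by its prefix counts $y_j=|S\cap[j]|$, for $0\le j\le n$. Let $S,S'$ be nearly demanded, with encodings $y,y'$, and put

$$z=\lfloor (y+y')/2\rfloor,\qquad z'=\lceil (y+y')/2\rceil .$$

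The increments of $y+y'$ lie in $\{0,1,2\}$, so those of $z$ and $z'$ lie in $\{0,1\}$. Thus $z,z'$ encode bundles $R,R'$. Since $z+z'=y+y'$, the total price of $R$ and $R'$ equals that of $S$ and $S'$.

Fix an interval, and let $a,a',b,b'$ be the sizes of its intersections with $S,S',R,R'$. Then $a+a'=b+b'$. Also $|b-b'|\le1$, because $z'-z$ is a $0/1$ vector. The contribution of this interval to $u(R)+u(R')-u(S)-u(S')$ is

$$\tfrac12\bigl((a-a')^2-(b-b')^2\bigr).$$

The two differences have the same parity. So the contribution is non-negative, and it is at least $2$ if $|a-a'|\ge2$. The total is less than $2$, so $|a-a'|\le1$ for every interval.

It follows that any two coordinates of $y-y'$ differ by at most $1$. As $y_0=y'_0=0$, either $y-y'$ or $y'-y$ is a $0/1$ vector. Therefore distinct nearly demanded bundles have distinct sums $\sum_jy_j$, and any two such sums differ by at most $n$. ∎

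### 2.2 Hiding Small Errors from Menu Queries

A *polynomial of degree at most $k$* is a set function $P(S)=\sum_{|T|\le k}c_T\chi(S,T)$. Its *norm* is $\|P\|=\sum_T|c_T|$. Clearly $|P(S)|\le\|P\|$. Since $\chi(S,T)\chi(S,T')=\chi(S,T\cup T')$, degree is subadditive and the norm is submultiplicative under products. A *literal* is the indicator of $i\in S$ or of $i\notin S$. It has degree $1$ and norm at most $2$.

We use the parameters

$$m=q+2,\quad r=\lfloor\log_2m\rfloor,\quad B=m(4m)^r,\quad K=(n+1)^r,\quad \Gamma=100B^3K^6 .$$

Note that $\Gamma=(nq)^{O(\log q)}$. The next lemma is a variant of the partial identification bound of [18].

**Lemma 2.2.** *Every function from a family of at most $m$ bundles to $[-1,1]$ is the restriction of a polynomial of degree at most $r$ and norm at most $B$.*

*Proof.* Let $c$ be a nonzero set function whose support has size at most $m$ and less than $2^{j+1}$. We claim that some product $C$ of at most $j$ literals satisfies

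$$\Bigl|\sum_Sc(S)C(S)\Bigr|\ge(2m)^{-j}\|c\|_\infty .$$

We use induction on $j$. If $j=0$, or if $|\sum_Sc(S)|\ge\|c\|_\infty/2$, take $C=1$. Otherwise two distinct bundles have $|c(S)|\ge\|c\|_\infty/(2m)$. Choose an item on which they differ. One of its two literals holds on at most half of the support, and it holds on one of these two bundles. Multiply $c$ by this literal and apply the induction hypothesis.

The restrictions of the allowed polynomials to the given family form a closed, symmetric, convex set. By the claim with $j=r$, the maximum of any linear functional $c$ over this set is at least

$$B\,2^{-r}(2m)^{-r}\|c\|_\infty=m\|c\|_\infty\ge\|c\|_1.$$

Hence the set contains every vector with entries in $[-1,1]$. ∎

We need a one-sided strengthening.

**Lemma 2.3.** *Let $\mathcal Q$ be a family of at most $q+1$ bundles, and let $v:\mathcal Q\to[-1,1]$. There is a polynomial $P$ of degree at most $2r$ and norm at most $3B^3K^2$ such that $P=v$ on $\mathcal Q$ and $P\le-1$ outside $\mathcal Q$.*

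*Proof.* Let $P_0$ be the extension of $v$ given by Lemma 2.2. Consider the space of polynomials of degree at most $r$ that vanish on $\mathcal Q$. Choose a basis $b_1,\dots,b_s$ whose coefficient vectors are orthonormal, and let $Z=\sum_lb_l^2$. There are at most $K$ monomials, so $s\le K$, $\|b_l\|\le\sqrt K$ and $\|Z\|\le K^2$.

Let $S\notin\mathcal Q$. Lemma 2.2, applied to $\mathcal Q\cup\{S\}$, gives a polynomial $\sum_l\alpha_lb_l$ of norm at most $B$ that equals $1$ at $S$. Then $\|\alpha\|_2\le B$, and Cauchy–Schwarz gives $Z(S)\ge B^{-2}$. The polynomial $P=P_0-(B+1)B^2Z$ therefore has the required properties. ∎

Let $\mathcal T$ be the family of nonempty sets of size at most $2r$, so that $|\mathcal T|\le K^2$. For $\xi\in\mathbb R^{\mathcal T}$ define

$$h_\xi(S)=\sum_{T\in\mathcal T}\xi_T\bigl(1-\chi(S,T)\bigr).$$

If $\xi$ is uniform in the box $[0,\kappa/|\mathcal T|]^{\mathcal T}$, we call $h_\xi$ *noise of level $\kappa$*. It is a coverage function with values in $[0,\kappa]$.

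**Lemma 2.4.** *Let $h_\xi$ be noise of level $\kappa>0$, and let $\tau=\kappa/\Gamma$. Let $u,u'$ be set functions with $u(\emptyset)=u'(\emptyset)=0$ and $u'\le u+\tau$ everywhere. Call $S$ bad if $u'(S)<u(S)-\tau$. For every algorithm with $q$ menu queries and every set $\mathcal O$ of outputs,*

$$\Pr[\text{on }u'+h_\xi\text{ the output is in }\mathcal O]\ \ge\ \Pr[\text{on }u+h_\xi\text{ the output is in }\mathcal O\text{ and no answer is bad}]-0.06 .$$

*Proof.* By averaging over its coins, we may assume that the algorithm is deterministic.

For each sequence $\mathbf S=(S_1,\dots,S_q)$ of bundles that are not bad, apply Lemma 2.3 to $\mathcal Q=\{\emptyset,S_1,\dots,S_q\}$ and $v=(u-u')/\tau$. The resulting polynomial $P=\sum_Tc_T\chi(\cdot,T)$ vanishes at $\emptyset$. Therefore $\tau P=h_\zeta$, where $\zeta=\zeta(\mathbf S)$ has coordinates $\zeta_T=-\tau c_T$. For every $\xi$,

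$$u'+h_{\xi+\zeta}\ \le\ u+h_\xi\quad\text{everywhere, with equality on }\mathcal Q. \tag{2.1}$$

Suppose that the run on $u+h_\xi$ returns the bundles $\mathbf S$. We claim that the run on $u'+h_{\xi+\zeta(\mathbf S)}$ has exactly the same transcript. Indeed, if the first $j-1$ answers agree, then so does the $j$th menu. By (2.1), $S_j$ keeps its value and no other bundle gains value. So $S_j$ is still the first maximizer in the tie-breaking order, and the reported value is unchanged.

Let $E$ be the set of $\xi$ in the event on the right-hand side of the lemma. Remove from $E$ every $\xi$ that has a coordinate within $3\tau B^3K^2$ of an endpoint of its range. This removes probability at most

$$6\tau B^3K^2|\mathcal T|^2/\kappa\le0.06.$$

Partition the remainder into finitely many pieces according to $\mathbf S$, and translate each piece by $\zeta(\mathbf S)$. The translated pieces stay inside the box. They are disjoint, because the run on $u'$ with the translated noise determines $\mathbf S$. On all of them the output lies in $\mathcal O$. Since translations preserve volume, the lemma follows. ∎

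### 2.3 Proof of Theorem 2.1

Let $\kappa=\epsilon'$ and $\tau=\epsilon'/\Gamma$. Query the singletons, and number the items so that $\tilde f(\{1\})\le\dots\le\tilde f(\{n\})$. We treat the bundles with largest item $i$ separately for each $i$. If $\tilde f(\{i\})=0$, all these bundles have value $0$. Otherwise put $M=8n\tilde f(\{i\})$ and

$$f_i(S)=f(S\cap[i])/M,\qquad \tilde f_i(S)=\tilde f(S\cap[i])/M .$$

By subadditivity, $0\le f_i\le1/4$. Hence $0\le\tilde f_i\le3/8$ and $|\tilde f_i-f_i|\le\tau$.

Draw noise $h_\xi$ of level $\kappa$, and run the given algorithm on $g+\tilde f_i+h_\xi$. The function $\tilde f_i+h_\xi$ takes values in $[0,1)$. So, for any demand query, all maximizers are among the at most $n+1$ bundles of Lemma 2.1. These bundles depend only on the prices. Thus each query can be answered with at most $n+1$ value queries to $\tilde f$.

On the coverage function $g+f_i+h_\xi$, the algorithm would output, with probability at least $2/3$, a function $\hat u$ satisfying

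$$|\hat u(S)-g(S)-f_i(S)|\le\epsilon'(n^4+1)+\kappa\le3n^4\epsilon'\quad\text{for all }S. \tag{2.2}$$

Apply Lemma 2.4 with $u=g+f_i$ and $u'=g+\tilde f_i$. No bundle is bad, so our simulated run satisfies (2.2) with probability at least $0.6$. Repeat it $O(\log n)$ times independently and take the pointwise median. Then (2.2) holds for all $i$ simultaneously with probability at least $2/3$.

For a bundle $S$ with largest item $i$, estimate $f(S)$ by $M(\hat u(S)-g(S))$. The error is at most

$$24n^5\epsilon'\tilde f(\{i\})\le36n^5\epsilon'f(\{i\})\le\tfrac\epsilon3f(S).$$

Dividing by $1+\epsilon/3$ gives a $(1+\epsilon)$-approximation. It is described by the singleton values and $O(n\log n)$ outputs of the given algorithm. The number of queries is $O(n^2q\log n)$. ∎

## 3 Lower Bounds for Menu Queries

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Let $0<\epsilon\le1/16$ and $d=\lfloor\log_2(1/(8\epsilon))\rfloor$. Any algorithm that finds a $(1+\epsilon)$-approximation of every coverage function on $N$ makes at least*

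$$\left(\frac{cn}{d^2\log^2n}\right)^d$$

*menu queries. For $\epsilon\ge2^{-n^{1/3}}$ and large $n$, this is $n^{\Omega(\log(1/\epsilon))}$.*

The theorem places no limit on the size of the output. We derive it from a general criterion, which we use again in Section 4.

**Lemma 3.1.** *Let $0<\epsilon\le1/8$ and $\tau=\epsilon/\Gamma$. Let $f_0$ be a coverage function with $f_0(N)\le1$, and let $f'$ be a random coverage function such that:*

1. *Always, $f'\le f_0+\tau$ everywhere.*
2. *Always, $f'(A)\le f_0(A)-8\epsilon$ for some bundle $A$.*
3. *For each fixed $S$, $\Pr[f'(S)<f_0(S)-\tau]\le1/(4q)$.*

*Then no algorithm with $q$ menu queries finds a $(1+\epsilon)$-approximation of every coverage function.*

*Proof.* Let $h_\xi$ be noise of level $\epsilon$, independent of $f'$. Both $f_0+h_\xi$ and $f'+h_\xi$ are coverage functions bounded by $2$. A correct output is therefore within additive error $3\epsilon$ of $f_0$ in the first case, and of $f'$ in the second.

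Let $\mathcal O$ be the set of outputs that are within $3\epsilon$ of $f_0$ everywhere. A correct algorithm lands in $\mathcal O$ with probability at least $2/3$ on $f_0+h_\xi$. By condition 2, it does so with probability at most $1/3$ on $f'+h_\xi$.

The run on $f_0+h_\xi$ is independent of $f'$. By condition 3, it contains a bad answer with probability at most $1/4$. Averaging Lemma 2.4 over $f'$ gives $1/3\ge2/3-1/4-0.06$, a contradiction. ∎

*Proof of Theorem 3.1.* We may assume that $d\le n$ and $q\le n^d$. Let $f_0(S)=1-2^{-|S|}$, the probability that a uniformly random set $T$ meets $S$.

Choose a uniformly random set $A$ of size $d$. Let $f_A(S)$ be the probability that $T$ meets $S$, conditioned on $|T\cap A|$ being even. The conditional law of $T$ has density $1+(-1)^{|T\cap A|}$. Hence

$$f_A(S)=f_0(S)-2^{-|S|}\,\mathbf 1[A\subseteq S].$$

Conditions 1 and 2 of Lemma 3.1 hold, because $2^{-d}\ge8\epsilon$.

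Let $L=\log_2(1/\tau)$. Since $q\le n^d$,

$$L=O\bigl(d+\log q\,\log(nq)\bigr)=O(d^2\log^2n).$$

The inequality $f_A(S)<f_0(S)-\tau$ requires both $|S|<L$ and $A\subseteq S$. For fixed $S$, this has probability at most $(L/n)^d$. By Lemma 3.1, a correct algorithm must have $q>\frac14(n/L)^d$. ∎

## 4 Sketching via Approximate Rank

For $p\in\{1,2\}$, let $\mathrm{rk}_p(n,\eta)$ be the least $d$ with the following property: for all distributions $\lambda,\mu$ on $2^N$, some real matrix $P$ of rank at most $d$ satisfies

$$\mathbb E_{A\sim\lambda,\,T\sim\mu}\,|\chi(A,T)-P(A,T)|^p\le\eta^p,$$

where $A$ and $T$ are independent.

**Theorem 4.1.** *Let $0<\epsilon\le1/256$.*

1. *If $q$ menu queries suffice to find a $(1+\epsilon)$-approximation of every coverage function on $N$, then $\mathrm{rk}_1(n,16\sqrt\epsilon)\le\epsilon^{-3/2}(nq)^{O(\log q)}$.*
2. *Let $d=\mathrm{rk}_2\bigl(n,\sqrt\epsilon/(12n^2)\bigr)$. A deterministic algorithm finds a $(1+\epsilon)$-sketch of every coverage function on $N$ with $\mathrm{poly}(n,d,1/\epsilon)$ value queries.*

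### 4.1 Proof of the Lower Bound

Fix $\lambda,\mu$. Put $\eta=16\sqrt\epsilon$, $\tau=\epsilon/\Gamma$ and $\sigma^2=\eta\tau/(32q)$. We regard matrices as integral operators from $L^2(\mu)$ to $L^2(\lambda)$.

**Claim 4.1.** *If $H$ has entries in $[-1,1]$ and operator norm at most $\sigma$, then $\mathbb E[H\chi]<\eta/2$.*

*Proof.* Suppose otherwise, and let $\Delta_A(S)=\mathbb E_{T\sim\mu}[H(A,T)\chi(S,T)]$. Then $\mathbb E_A\Delta_A(A)\ge\eta/2$. For each fixed $S$ we have $\mathbb E_A\Delta_A(S)^2\le\sigma^2$, and so

$$\Pr_A[\Delta_A(S)^2>\tau]\le\eta/(32q).$$

The function $\Delta_A$ may take both signs, so we square it by using two independent samples $T,T'\sim\mu$. Define the coverage functions

$$f_0(S)=\mathbb E\bigl[1-\chi(S,T\cup T')\bigr],$$

$$f_A(S)=\mathbb E\bigl[(1+H(A,T)H(A,T'))\,(1-\chi(S,T\cup T'))\bigr].$$

By independence,

$$f_A(S)=f_0(S)+\Delta_A(\emptyset)^2-\Delta_A(S)^2 .$$

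Draw $A\sim\lambda$, conditioned on $\Delta_A(A)\ge\eta/4$ and $\Delta_A(\emptyset)^2\le\tau$. This event has probability at least $\eta/4-\eta/(32q)\ge\eta/8$. Under the conditioning, $f_A\le f_0+\tau$, and

$$f_0(A)-f_A(A)\ge16\epsilon-\tau\ge8\epsilon.$$

For fixed $S$, the probability that $f_A(S)<f_0(S)-\tau$ is at most $\frac{\eta/(32q)}{\eta/8}=\frac1{4q}$. This contradicts Lemma 3.1. ∎

Write $\|P\|_*$ for the sum of the singular values of $P$. By norm duality,

$$\max_{\|H\|_\infty\le1,\ \|H\|_{\mathrm{op}}\le\sigma}\mathbb E[H\chi]=\min_P\bigl(\|\chi-P\|_{L^1}+\sigma\|P\|_*\bigr).$$

So some $P$ has $\|\chi-P\|_{L^1}\le\eta/2$ and $\|P\|_*\le\eta/(2\sigma)$. Keep its $k=\lfloor\sigma^{-2}\rfloor$ largest singular values. The discarded part has squared $L^2$ norm at most $\|P\|_*^2/(k+1)\le\eta^2/4$. The result approximates $\chi$ within $\eta$ in $L^1$, and its rank is at most $\sigma^{-2}=2q\Gamma\epsilon^{-3/2}$. This proves part 1. ∎

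*Remark.* Claim 4.1 indicates why constant $\epsilon$ is difficult. An algorithm with quasi-polynomially many queries would bound the correlation between disjointness and every bounded matrix of sufficiently small inverse quasi-polynomial norm, under every product distribution. For the inner product matrix, a statement of this kind appeared only recently [19].

### 4.2 Proof of the Upper Bound

Put $\eta=\sqrt\epsilon/(12n^2)$ and $\delta=\epsilon/(10n)$. Write $\chi_A=\chi(A,\cdot)$. We first show that a hypothesis about the universe can be checked on few bundles.

**Lemma 4.1.** *There is $\theta=1/\mathrm{poly}(n,d,1/\epsilon)$ such that every distribution $\mu$ on $2^N$ has a family $\mathcal Q(\mu)$ of $\mathrm{poly}(n,d,1/\epsilon)$ bundles with the following property. If a distribution $\nu$ satisfies $|\mathbb E_\nu\chi_S-\mathbb E_\mu\chi_S|\le\theta$ for all $S\in\mathcal Q(\mu)$, then $|\mathbb E_\nu\chi_A-\mathbb E_\mu\chi_A|\le\delta$ for all $A$.*

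*Proof.* Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For a family $\mathcal B$ of bundles, define

$$\rho(A)=\min_c\ \Bigl\|\chi_A-\sum_{S\in\mathcal B}c_S\chi_S\Bigr\|_\mu^2+\eta^2\|c\|_2^2 .$$

Start with $\mathcal B$ empty, and add a bundle $A$ with $\rho(A)>7\eta^2$ as long as one exists. Let $G$ be the Gram matrix of $(\chi_S)_{S\in\mathcal B}$. By the Schur complement formula, adding $A$ multiplies $\det(I+G/\eta^2)$ by $1+\rho(A)/\eta^2>8$.

Suppose that $M$ bundles have been added. Apply the definition of $\mathrm{rk}_2$ with $\lambda$ uniform on $\mathcal B$. It shows that the eigenvalues of $G$ after the $d$ largest sum to at most $M\eta^2$. Every eigenvalue is at most $M$. Hence

$$8^M\le\det(I+G/\eta^2)\le(1+M/\eta^2)^d\,e^M,$$

and the process stops with $M=O(d\log(d/\eta))$. At that point every $A$ has an approximation $P_A=\sum_{S\in\mathcal B}c_S\chi_S$ with $\|\chi_A-P_A\|_\mu^2\le7\eta^2$ and $\|c\|_1\le\sqrt{7M}$.

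We turn these approximations into pointwise bounds by Razborov's squaring argument [16]. Let $x_i=1-\chi_{\{i\}}$ and $A_i=A\cap[i-1]$, so that $\chi_A=1-\sum_{i\in A}x_i\chi_{A_i}$. Define

$$R_A=1-\sum_{i\in A}x_iP_{A_i},\qquad U_A=R_A^2,\qquad L_A=1-\sum_{i\in A}x_iU_{A_i}.$$

Whenever $\chi_A=1$, also $R_A=1$. Hence $U_A-\chi_A=(R_A-\chi_A)^2$, which is non-negative and has $\mu$-expectation at most $7n^2\eta^2$. Consequently $L_A\le\chi_A\le U_A$ everywhere, and both bounds have $\mu$-expectation within $7n^3\eta^2\le\delta/2$ of $\mathbb E_\mu\chi_A$.

Let $\mathcal Q(\mu)$ consist of all unions of at most two members of $\mathcal B$ and at most three items. Both $L_A$ and $U_A$ are linear combinations of the functions $\chi_S$ with $S\in\mathcal Q(\mu)$. Their coefficients have total absolute value $O(n^3M)$. For a suitable $\theta$, their expectations under $\mu$ and $\nu$ therefore differ by at most $\delta/2$. Since the pointwise bounds also hold under $\nu$, the lemma follows. ∎

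Now suppose that we can query $\mathbb E_\nu\chi_S$ for an unknown distribution $\nu$. We learn these values by multiplicative updates, as in [13]. Start with $\mu$ uniform, and query all of $\mathcal Q(\mu)$. If some $S$ has discrepancy more than $\theta$, rescale $\mu$ on the event $\{\chi_S=1\}$ and on its complement so that $\mathbb E_\mu\chi_S=\mathbb E_\nu\chi_S$. Then repeat.

The divergence $D(\nu\|\mu)$ starts at no more than $n\ln2$. By the chain rule and Pinsker's inequality, each update lowers it by at least $2\theta^2$. After $O(n/\theta^2)$ rounds no discrepancy remains, and by Lemma 4.1 we know every $\mathbb E_\nu\chi_A$ within $\delta$.

To sketch $f$, discard the items of value zero and number the others by increasing singleton value. For each $i$, the function $1-f(S\cap[i])/f([i])$ equals $\mathbb E_\nu\chi_S$ for some distribution $\nu$. We can thus estimate every bundle $S$ with largest item $i$ within

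$$\delta f([i])\le\delta n f(\{i\})\le\tfrac\epsilon{10}f(S).$$

Choose any coverage function consistent with these estimates and error bounds, and replace it by its $(1+\epsilon/10)$-sketch from [2]. This needs no further queries. After rescaling, the approximation factor is at most

$$\left(\frac{1+\epsilon/10}{1-\epsilon/10}\right)^2\left(1+\frac\epsilon{10}\right)\le1+\epsilon.$$

This proves part 2. ∎

**Corollary 4.1.** *For $0<\epsilon\le1/256$, a deterministic algorithm finds a $(1+\epsilon)$-sketch of every coverage function with $\exp\bigl(O(n^{1/3}\log n\,\log(n/\epsilon))\bigr)$ value queries.*

*Proof.* We bound $\mathrm{rk}_2(n,\eta)$ by combining the universe reduction of Babai, Frankl and Simon [1] with Chebyshev approximation. Diakonikolas, Kane and Ren [7] use a similar combination to learn disjunctions.

Fix $\lambda$. For $U\subseteq N$, call $A$ *large in $U$* if $|A\cap U|>n^{2/3}$. Let $\mathcal F(U,T)$ be the family of bundles that are large in $U$ and disjoint from $T$. There are at most $4^n$ such families. By random sampling, some list of $O(n/\eta^2)$ bundles meets every one of them that has $\lambda$-measure more than $\eta^2/2$.

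Given $T$, start with $U=N$. While $\lambda(\mathcal F(U,T))>\eta^2/2$, remove from $U$ the items of a listed member of $\mathcal F(U,T)$. This stops within $n^{1/3}$ steps, at a set $U(T)\supseteq T$. There are $\exp(O(n^{1/3}\log(n/\eta)))$ possible sets $U(T)$.

A scaled Chebyshev polynomial $\pi$ of degree $O(n^{1/3}\log(1/\eta))$ satisfies $\pi(0)=1$ and $|\pi|\le\eta/2$ on $[1,n^{2/3}]$. Set $P(A,T)=0$ if $A$ is large in $U(T)$, and $P(A,T)=\pi(|A\cap T|)$ otherwise. For every $T$, the mean squared error over $A\sim\lambda$ is at most $\eta^2/2+\eta^2/4$. The columns that share a set $U(T)$ have rank at most $(n+1)^{\deg\pi}$. Now apply Theorem 4.1. ∎

## 5 Lottery Queries Find $(1+\epsilon)$-Sketches

A lottery query specifies $x\in[0,1]^n$. It returns the exact expected value $F(x)$ of a bundle that contains each item $i$ independently with probability $x_i$.

**Theorem 5.1.** *For $0<\epsilon<1$, a randomized algorithm finds a $(1+\epsilon)$-sketch of any coverage function with probability at least $1-2(2/e)^n$. It uses $O(n^4/\epsilon^2)$ exact lottery queries and polynomially many arithmetic operations.*

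*Proof.* We may take $w_\emptyset=0$ and ignore the items of value zero. We use the following result of [2, Section 4]. Let

$$s_T=\frac{w_T}{\min_{i\in T}f(\{i\})},\qquad Z=\sum_Ts_T.$$

Draw $t=\lceil27n^2/\epsilon^2\rceil$ independent sets $T$ with probabilities $s_T/Z$, and give each draw the weight $Zw_T/(ts_T)$. The resulting coverage function, divided by $1+\epsilon/3$, is a $(1+\epsilon)$-sketch with probability at least $1-2(2/e)^n$.

It remains to draw the samples. For disjoint sets $I,J$, let $W(I,J)$ be the total weight of the sets $T$ with $I\subseteq T$ and $T\cap J=\emptyset$. We have

$$f(N)-F(\mathbf 1-y)=\sum_Tw_T\prod_{i\in T}y_i .$$

Set $y_i=z$ on $I$, $y_i=0$ on $J$, and $y_i=1$ elsewhere. The right-hand side becomes a polynomial in $z$ of degree at most $|I|$, and its coefficient of $z^{|I|}$ is $W(I,J)$. By interpolation, we can compute $W(I,J)$ with $O(n)$ lottery queries.

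Number the items by increasing singleton value. Then

$$Z=\sum_i\frac{W(\{i\},[i-1])}{f(\{i\})}.$$

Choose the smallest element $i$ of $T$ with probability proportional to the $i$th summand. Given $i$, the desired probability of $T$ is proportional to $w_T$.

We decide the remaining items one at a time, in the spirit of the reconstruction algorithm of [4]. If $I$ and $J$ are the items included and excluded so far, include the next item $j$ with probability $W(I\cup\{j\},J)/W(I,J)$. The resulting sample receives the weight $Zf(\{i\})/t$. Each sample costs $O(n^2)$ lottery queries, which gives the stated total. ∎
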